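# Approximating the Cost of Edge Reinsertion over All Embeddings of a Planar Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing an embedding of a planar graph $G$ in which $k$ given vertex pairs can be joined by new edges that cross as few edges of $G$ as possible. Crossings among the new edges are not counted, so the cost is that of an uncapacitated multicommodity flow in the dual graph. The problem arises in the planarization method for graph drawing.

For biconnected graphs with arbitrary degrees and positive weights, we show that this problem and Min UnCut have the same approximability up to a factor of two, under randomized polynomial-time reductions. We obtain a randomized $O(\sqrt{\log k})$-approximation, while the Unique Games Conjecture rules out every constant ratio. For arbitrary planar graphs with polynomially bounded integer edge weights, we obtain a randomized polylogarithmic approximation.

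The main step relaxes the edge orders at the P-nodes of the SPQR-tree to tournaments and rounds them without increasing any distance in expectation. The same step gives a randomized $O(\sqrt{\log n})$-approximation for Minimum Linear Arrangement.

## 1 Introduction

A *combinatorial embedding* of a planar graph records the cyclic order of the edges around each vertex in a drawing without crossings. For a disconnected graph it also records the relative positions of the components. A graph can have exponentially many embeddings, each with its own faces and its own dual graph.

Optimization over this set has been studied for several objectives. Bienstock and Monma [6] minimized distances to the outer face. Mutzel and Weiskircher [25] described all embeddings of a biconnected graph by an integer linear program on its cycles. Da Lozzo and Rutter [15] gave approximation algorithms for making prescribed cycles facial.

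One motivation for [25] was the planarization method, in which deleted edges are reinserted into a planar subgraph. A reinserted edge follows a path in the dual. So one wants to solve a flow problem in the dual while the embedding is still free.

In this paper we study that flow problem. We are given a simple planar graph $G$ with $n$ vertices and positive rational edge weights $w$, and $k\ge2$ vertex pairs $(s_i,t_i)$ with positive rational demands $d_i$. For an embedding $\Pi$, let $\operatorname{dist}_\Pi(s,t)$ be the length of a shortest dual path from a face at $s$ to a face at $t$. The *reinsertion problem* asks for an embedding that minimizes

$$\operatorname{cost}(\Pi)=\sum_{i=1}^k d_i\,\operatorname{dist}_\Pi(s_i,t_i).$$

We denote the minimum by $\mathrm{opt}$. The *multiple edge insertion problem* also counts the crossings among the new edges.

Gutwenger, Mutzel and Weiskircher [20] solved the case $k=1$, and Chimani et al. [10] solved the insertion of a star. Multiple edge insertion is NP-hard in general [28]. Chimani and Hliněný solved it exactly for constant $k$ in biconnected graphs [12]. For connected graphs of maximum degree $\Delta$, they achieved the additive error $O(\Delta k\log k+k^2)$ [11]. The related algorithms for the crossing number [13, 14] also depend polynomially on $\Delta$. We know of no earlier polylogarithmic ratio for the reinsertion problem.

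Our main result compares the problem with *Min UnCut*. There one splits the vertices of an edge-weighted graph into two classes so as to minimize the weight of the edges inside the classes. All our algorithms are randomized, and ratios refer to the expected cost.

- For biconnected graphs, the two problems have the same approximability up to a factor of two (Theorem 1). Reinsertion then has an $O(\sqrt{\log k})$-approximation, whatever the size, degrees and weights of $G$.
- For polynomially bounded integer edge weights, we obtain the ratio $O(\log^6 n)$ for connected planar graphs and $O(\log^8 n)$ for all planar graphs (Theorem 2).
- Minimum Linear Arrangement reduces to Min UnCut without loss, and so has an $O(\sqrt{\log n})$-approximation (Corollary 3). The best published ratio we know of is $O(\sqrt{\log n}\,\log\log n)$ [9, 18].

For unweighted multiple edge insertion, the same ratios hold with an additive term $\binom k2$. We do not obtain a purely multiplicative polylogarithmic ratio for that problem.

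Our rounding procedure is the random pivoting of Ailon, Charikar and Newman [3]. Ailon and Mohri [4] showed that it preserves a bipartite ranking loss in expectation. What we add is that it does not stretch distances (Lemma 3). Dropping transitivity from an order is familiar from Hanani–Tutte theorems for level planarity [19], where it concerns feasibility.

Section 2 describes SPQR-trees and distances in the dual. Section 3 constructs the Min UnCut instance, and Section 4 proves the main theorem. Section 5 gives its consequences. Section 6 treats graphs that are not biconnected.

## 2 SPQR-trees and distances in the dual

Until Section 6, $G$ is biconnected. We use the SPQR-tree $\mathcal T$ of Di Battista and Tamassia [16], without Q-nodes. Each node has a *skeleton*, which is

- a cycle (S-node),
- two vertices joined by at least three edges (P-node), or
- a simple triconnected graph (R-node).

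Each edge of $G$ is a *real* edge of exactly one skeleton. Each tree edge corresponds to two *virtual* edges, one in each of its skeletons, with the same two ends. These ends are its *poles*. No two P-nodes are adjacent, and the skeletons have total size $O(n)$. The nodes whose skeletons contain a vertex $v$ form a subtree $\mathcal T_v$, and $v$ is a pole of every edge of $\mathcal T_v$.

The embeddings of $G$ correspond to independent choices of embeddings of the skeletons. At a P-node we choose a cyclic order of the edges. At an S- or R-node the embedding is unique up to mirroring, and we call these nodes *rigid*.

Direct the two virtual edges of each tree edge oppositely, in such a way that all edges of a P-skeleton leave the same vertex. The *sides* $+1$ and $-1$ of an edge are the faces on its left and right. Mirroring a skeleton exchanges the sides of all its edges. A cycle is its own mirror image, but exchanging its two faces changes no distance or incidence, so S-nodes need no separate treatment.

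In an embedding of $G$, each face of a skeleton extends to a face of $G$ through the same skeleton vertices, and we identify the two. The two virtual edges of a tree edge then have the same sides. A face of $G$ at $v$ is a face of some node of $\mathcal T_v$, because its boundary contains a real edge at $v$.

A virtual edge $e$ stands for the subgraph $G_e$ formed by the real edges behind it in the tree. Let $w(e)$ be the minimum weight of an edge set that separates the poles in $G_e$. This is the traversing cost of [20], and it does not depend on the embedding.

**Lemma 1** *The following hold in every embedding of $G$.*

*(a) Two faces of a skeleton have the same distance in the dual of the skeleton as in the dual of $G$.*

*(b) A dual path from a face of a node $\mu$ to a face of a node $\nu$ visits, in order, a side of each tree edge between $\mu$ and $\nu$.*

**Proof:** The sides of a virtual edge $e$ are the only faces bounded both by edges in $G_e$ and by edges outside it. So the duals of the edges of $G_e$ form a subgraph that meets the rest of the dual only in these two faces. By planar duality, the paths between the two sides in this subgraph are the minimal cuts of $G_e$ between the poles. Replacing the subgraph by one edge of length $w(e)$ therefore preserves distances. This proves (a).

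For (b), the first tree edge separates the dual as just described, so the path visits one of its sides. That side is a face of the next node, and we continue with the rest of the path. ■

If $s$ and $t$ are the poles of a tree edge, their distance is always zero, and we discard the pair. Otherwise $\mathcal T_s$ and $\mathcal T_t$ share at most one node. Let $\mu_0,\dots,\mu_r$ be the shortest tree path from $\mathcal T_s$ to $\mathcal T_t$, and call it the *path of the pair*. Neither of its ends is a P-node, since both vertices of a P-skeleton belong to every adjacent skeleton.

Let $\varepsilon_j$ be the tree edge $\mu_{j-1}\mu_j$. The *local cost* $M_j(\sigma,\tau)$ is the distance in the dual of the skeleton of $\mu_j$ from side $\sigma$ of $\varepsilon_j$ to side $\tau$ of $\varepsilon_{j+1}$. For $j=0$ we start instead from the set of faces at $s$, whatever $\sigma$ is. For $j=r$ we end in the set of faces at $t$, whatever $\tau$ is. Then

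$$\operatorname{dist}_\Pi(s,t)=\min_{\sigma_0,\dots,\sigma_{r+1}\in\{\pm1\}}\ \sum_{j=0}^r M_j(\sigma_j,\sigma_{j+1}).\tag{1}$$

The inequality $\le$ follows from Lemma 1(a). Conversely, a dual path from $s$ to $t$ starts in a face of a node of $\mathcal T_s$. If that node is not $\mu_0$, the path visits a side of an edge of $\mathcal T_s$ at $\mu_0$, and this side is again a face at $s$. The same holds at $t$. Lemma 1 now gives $\ge$.

Each local cost has the following property:

**(Q)** Its four entries are nonnegative, and each is at most the sum of the other three.

For $0<j<r$ this is the triangle inequality. At the ends of the path it holds because the two rows or the two columns are equal.

## 3 Construction of the Min UnCut instance

### 3.1 Intuition

By (1), a route makes one binary choice at each tree edge. An embedding makes one binary choice at each rigid node. We will see that the resulting cost is a sum of penalties on pairs of these choices.

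A P-node requires an order of its edges. An edge $a$ lies between $b$ and $c$ exactly when the comparisons of $a$ with $b$ and with $c$ disagree, which is again a condition on two bits. Only transitivity involves three bits. We omit it, and show in Section 4 that it can be restored at no cost.

### 3.2 The variables

All variables take values in $\{\pm1\}$. An *equation* has the form $xy=1$ or $xy=-1$ and carries a nonnegative weight. Our objective $\Phi$ will be a nonnegative constant plus the weight of the violated equations.

Minimizing such a function is an instance of Min UnCut. An equation $xy=-1$ becomes an edge. An equation $xy=1$ becomes a path of two edges through a new vertex, both with the weight of the equation. The nonnegative constant can only improve the ratio.

For each P-node we first choose one skeleton edge $h$ at random, with probability proportional to its weight. Let $A$ be the set of its other edges. We use three kinds of variables.

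1. Each pair has its own *side variables* $\sigma_0,\dots,\sigma_{r+1}$.
2. Each rigid node has a variable $z$, which is $1$ for a fixed reference embedding and $-1$ for its mirror image.
3. Each P-node has variables $x_{ab}=-x_{ba}$ for distinct $a,b\in A$. We write $a\to b$ if $x_{ab}=1$. This is an arbitrary tournament on $A$.

The function $\Phi$ has one term for each pair and each node on its path. The term is multiplied by the demand of the pair.

### 3.3 The equations for rigid nodes

Let $M$ be the local cost in the reference embedding, and let $\sigma,\tau$ be the two side variables. The term is $M(\sigma z,\tau z)$. It has a unique expansion

$$M(\sigma z,\tau z)=c_0+c_1\,\sigma z+c_2\,\tau z+c_3\,\sigma\tau .$$

A summand $c\,xy$ equals $-|c|$ plus the penalty of one equation of weight $2|c|$. So we get three equations and the constant $c_0-|c_1|-|c_2|-|c_3|$.

This constant is the smallest of the eight numbers $c_0\pm c_1\pm c_2\pm c_3$. Four of them are the entries of $M$. The other four have the form $2c_0-m$ for an entry $m$. Since $4c_0$ is the sum of all entries, (Q) shows that all eight are nonnegative.

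### 3.4 The equations for P-nodes

The dual of a P-skeleton is a cycle. Without the dual of $h$ it is a path, which starts at side $+1$ of $h$ and crosses each edge of $A$ from side $-1$ to side $+1$. A face is determined by the set of edges that precede it on this path.

For an arbitrary tournament we imitate these sets by

$$U(h,+1)=\emptyset,\qquad U(h,-1)=A,$$

$$U(b,-1)=\{a\in A: a\to b\},\qquad U(b,+1)=U(b,-1)\cup\{b\}\qquad(b\in A).$$

A pair that enters through side $\sigma$ of $b$ and leaves through side $\tau$ of $c$ gets the term

$$w\big(U(b,\sigma)\,\triangle\,U(c,\tau)\big).\tag{2}$$

Membership of $a$ in $U(b,\sigma)$ is given by a single literal: $-\sigma$ if $b=h$, $\sigma$ if $a=b$, and $x_{ab}$ otherwise. So (2) is the penalty of $|A|$ equations.

Altogether, $\Phi$ has $O(kn)$ equations.

## 4 The main theorem and its proof

**Theorem 1** *Suppose that weighted Min UnCut on graphs with at most $N$ edges has a polynomial-time $\alpha(N)$-approximation. Then the reinsertion problem for biconnected planar graphs has randomized polynomial-time algorithms with the ratios*

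$$2\,\alpha\big(O(kn)\big)\qquad\text{and}\qquad 6\,\alpha\big(O(k^2)\big).$$

*Conversely, every instance of Min UnCut is equivalent, with the same costs, to a reinsertion instance of linear size on a cubic biconnected planar graph with unit edge weights.*

We divide the proof into five lemmas. Lemmas 2 to 4 give the first ratio, Lemma 5 gives the second, and Lemma 6 is the converse. We start with Karp's argument [21] for cutting a cycle at random.

**Lemma 2** *The expected minimum of $\Phi$ is at most $2\,\mathrm{opt}$.*

**Proof:** Take an optimal embedding and side variables that attain (1). Set the variables $z$ according to the embedding. At each P-node, let the tournament be the order of $A$ along the dual path. The terms of rigid nodes then equal their local costs.

At a P-node, (2) is the distance of two faces in the dual cycle without $h$. Let the cycle have length $\Lambda$, and let a shortest arc between the two faces have length $\ell$. The arc contains $h$ with probability $\ell/\Lambda$. So the expected value of (2) is at most $\ell+(\ell/\Lambda)\Lambda=2\ell$. ■

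For the opposite direction we turn a tournament into an order. To *sort* a nonempty set $S\subseteq A$, choose a pivot $p\in S$ with probability $w(p)/w(S)$, and put

$$L=\{a\in S:a\to p\},\qquad R=\{a\in S:p\to a\}.$$

Sort $L$ and $R$ recursively and output $L,p,R$. We picture the output as consecutive intervals of lengths $w(a)$ that fill $[0,w(S)]$.

The same run assigns an interval endpoint to *every* set $U\subseteq S$. We put $\operatorname{pos}_\emptyset(\emptyset)=0$ and

$$\operatorname{pos}_S(U)=\begin{cases}\operatorname{pos}_L(U\cap L)&\text{if }p\notin U,\\ w(L)+w(p)+\operatorname{pos}_R(U\cap R)&\text{if }p\in U.\end{cases}$$

**Lemma 3** *For every tournament on $S$ and all positive weights, the following hold.*

*(a) We have $\operatorname{pos}_S(\emptyset)=0$ and $\operatorname{pos}_S(S)=w(S)$. For $b\in S$, the set $U_b=\{a\in S:a\to b\}$ is sent to the left end of the interval of $b$, and $U_b\cup\{b\}$ is sent to its right end.*

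*(b) For all $U,V\subseteq S$,*

$$\mathbb E\,\big|\operatorname{pos}_S(U)-\operatorname{pos}_S(V)\big|\le w(U\triangle V).$$

**Proof:** We use induction on $|S|$. The first two statements of (a) are immediate. If the pivot is $b$, then $U_b=L$, so the two sets are sent to $w(L)$ and $w(L)+w(b)$. Any other pivot belongs to $U_b$ exactly when $b\in R$. So both sets follow $b$ into its recursive call, and induction applies.

For (b), let $D=U\triangle V$. We say that $p\in D$ and $a\in S\setminus D$ are *in conflict* if

$$\big(a\notin U\cup V\text{ and }a\to p\big)\qquad\text{or}\qquad\big(a\in U\cap V\text{ and }p\to a\big).$$

We condition on the first pivot.

1. *The pivot is $a\notin D$.* Both sets continue in $L$ if $a\notin U\cup V$, and both continue in $R$ if $a\in U\cap V$. The elements of $D$ that go to the other part are exactly those in conflict with $a$. By induction, the expected distance is at most
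$$w(D)-\sum_{p\text{ in conflict with }a}w(p).$$

2. *The pivot is $p\in D$.* By symmetry, assume $p\in V\setminus U$. The distance is
$$\big(\operatorname{pos}_L(L)-\operatorname{pos}_L(U\cap L)\big)+w(p)+\big(\operatorname{pos}_R(V\cap R)-\operatorname{pos}_R(\emptyset)\big).$$
By induction, its expectation is at most $w(L\setminus U)+w(p)+w(V\cap R)$. These three sets are disjoint. An element of them that is not in $D$ lies in $L\setminus(U\cup V)$ or in $R\cap U\cap V$, so it is in conflict with $p$. The expected distance is therefore at most
$$w(D)+\sum_{a\text{ in conflict with }p}w(a).$$

Now average over the pivot. A conflict between $p$ and $a$ contributes $-w(a)w(p)/w(S)$ in the first case and $+w(p)w(a)/w(S)$ in the second. These contributions cancel, and $w(D)$ remains. ■

**Lemma 4** *From any assignment of the variables we can sample, in polynomial time, an embedding whose expected cost is at most the value of $\Phi$.*

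**Proof:** Embed the rigid nodes as the variables $z$ prescribe. At each P-node, sort $A$ and close the order cyclically with $h$. We bound (1) using the given side variables.

At a rigid node, the local cost equals its term in $\Phi$. At a P-node, Lemma 3(a) shows that side $\sigma$ of $b$ lies at position $\operatorname{pos}_A(U(b,\sigma))$ of the dual path. Distances in the dual cycle are at most those in this path. By Lemma 3(b), the expected local cost is at most (2). ■

**Lemma 5** *We can restrict the set of embeddings so that the minimum cost grows by a factor of at most three and the construction of Section 3 needs only $O(k^2)$ equations.*

**Proof:** Call a tree edge, and its two virtual edges, *used* if it lies on the path of some pair. Nodes on no such path do not affect the cost.

Fix an optimal embedding and optimal routes. In a P-skeleton that has unused edges, real or virtual, let $a_0$ be one that is crossed by the least total demand. Move all other unused edges next to $a_0$. In the dual cycle this contracts their edges and lengthens that of $a_0$ by the same total amount, so the cost does not grow. From now on we treat the unused edges of a P-skeleton as one edge.

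A node is *plain* if it has exactly two used tree edges and no path ends in it. A plain P-node now has three edges, so it is rigid as well. A *chain* is a maximal sequence $\nu_1,\dots,\nu_q$ of plain nodes joined by used edges. Every pair that meets a chain traverses all of it, with the same local costs $M_1,\dots,M_q$.

Mirroring a node moves a smallest entry of its local cost from $(\sigma,\tau)$ to $(-\sigma,-\tau)$. So we can embed $\nu_1,\dots,\nu_q$ one after the other such that, for some signs $\rho_0,\dots,\rho_q$, each $M_j(\rho_{j-1},\rho_j)$ is a smallest entry of $M_j$. We allow only this *aligned* embedding of the chain and its mirror image.

Consider any other embedding of the chain. Its local costs are $M_j(z_j\sigma,z_j\tau)$ for some signs $z_j$. Let $\eta^*=(\eta^*_0,\dots,\eta^*_q)$ be a cheapest sequence of sides for it. A pair that uses the sequence $\eta$ will use

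$$\eta'_j=\rho_j\,\eta_j\,\eta^*_j$$

in the aligned embedding. To compare the costs at $\nu_j$, put

$$m=(\rho_{j-1},\rho_j),\qquad u=z_j(\eta_{j-1},\eta_j),\qquad v=z_j(\eta^*_{j-1},\eta^*_j).$$

The new argument of $M_j$ is the coordinatewise product $muv$. If two of $m,u,v$ coincide, this product is the third. Otherwise it is the fourth element of $\{\pm1\}^2$, and (Q) applies. In both cases

$$M_j(muv)\le M_j(m)+M_j(u)+M_j(v)\le\tfrac32\big(M_j(u)+M_j(v)\big).$$

Since $\eta^*$ is no more expensive than $\eta$, summing over $j$ shows that $\eta'$ costs at most three times as much as $\eta$.

At each end of the chain, the sides of all pairs have been multiplied by one common sign. If this sign is $-1$, we mirror all nodes beyond that end and negate the remaining side variables there. This changes no local cost there, and chains treated earlier remain allowed. Treating all chains in turn therefore loses a factor of at most three.

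An aligned chain acts as a single rigid node. By Lemma 1, its local costs are distances between faces, so they satisfy (Q). The union of the paths is a forest with at most $2k$ leaves. Hence there are $O(k)$ chains and other nodes, and the remaining P-skeletons have $O(k)$ edges in total. Each pair produces $O(k)$ equations, and Lemmas 2 and 4 apply unchanged. ■

The last lemma is close to two known reductions. Buchin et al. [7] encode Min UnCut by the flips of a tanglegram, and Cabello [8] encodes the classes of a cut by faces.

**Lemma 6** *For every edge-weighted graph $H$ there is a reinsertion instance of linear size, on a cubic biconnected planar graph with unit edge weights, whose embeddings correspond to the two-colorings of $H$. The cost of an embedding is the weight of the monochromatic edges.*

**Proof:** We may assume that $H$ has at least two vertices. For each vertex $v$ of $H$, take the complete graph on $p_v,q_v,v^+,v^-$ without the edge $p_vq_v$. Join these graphs in a ring by an edge from each $q_v$ to the next vertex $p_{v'}$.

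The SPQR-tree consists of one S-node and one R-node for each $v$. In every embedding, $v^+$ lies on one of the two faces of the S-node and $v^-$ lies on the other. The choices for different $v$ are independent. We color $v$ by the face on which $v^+$ lies.

For each edge $uv$ of $H$, take the pair $(u^+,v^-)$ with the weight of $uv$ as its demand. If the colors differ, the two vertices share a face. Otherwise they share no face, and crossing one ring edge suffices. ■

This completes the proof of Theorem 1.

## 5 Consequences

Agarwal, Charikar, Makarychev and Makarychev [2] gave a randomized $O(\sqrt{\log N})$-approximation for Min UnCut. Weights cause no difficulty. Unless the graph is bipartite, let $\theta$ be the largest weight such that the edges of weight at least $\theta$ contain an odd cycle. The optimum lies between $\theta$ and $N\theta$, so the weights can be capped and rounded to polynomially bounded integers.

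Under the Unique Games Conjecture, Min UnCut is NP-hard to approximate within any constant factor [22]. Theorem 1 now gives both parts of our first corollary.

**Corollary 1** *The reinsertion problem for biconnected planar graphs has a randomized $O(\sqrt{\log k})$-approximation. Under the Unique Games Conjecture, every constant ratio is NP-hard, even for cubic graphs with unit edge weights.*

A recent preprint [26] states the hardness of Min UnCut without the conjecture. By Lemma 6, that statement carries over as well.

For unit weights and demands, let $\operatorname{ins}(G,F)$ be the least number of crossings in a drawing of $G$ and the set $F$ of new edges in which $G$ is drawn without crossings.

**Corollary 2** *For biconnected $G$, we can sample such a drawing in polynomial time with at most $O(\sqrt{\log k})\cdot\operatorname{ins}(G,F)+\binom k2$ crossings in expectation.*

**Proof:** Clearly $\mathrm{opt}\le\operatorname{ins}(G,F)$. Draw the new edges along shortest dual paths in the embedding of Corollary 1, with polynomially many crossings. While two of them cross twice, exchange their parts between two crossings and remove any loops. This lowers the number of crossings among the new edges and adds none with $G$. In the end, any two new edges cross at most once. ■

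In Minimum Linear Arrangement, we order the $n$ vertices of a graph with edge weights $d$ so as to minimize $\sum_{bc}d_{bc}\,|\pi(b)-\pi(c)|$.

**Corollary 3** *Minimum Linear Arrangement has a randomized $\alpha(O(n^3))$-approximation, and hence an $O(\sqrt{\log n})$-approximation. The same holds if the vertices have positive lengths and an edge pays only for the vertices strictly between its ends.*

**Proof:** Let $A$ be the vertex set. For each edge $bc$, take two side variables and the term (2), multiplied by $d_{bc}$. For a transitive tournament, the minimum of (2) over the side variables is the total length strictly between $b$ and $c$. So the minimum of $\Phi$ is at most the optimum of the second problem. By Lemma 3, sorting any tournament gives an order whose expected cost is at most $\Phi$.

This proves the second statement. For unit lengths, the two objectives differ by the nonnegative constant $\sum d_{bc}$, and the first statement follows. ■

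## 6 Graphs that are not biconnected

**Theorem 2** *For integer edge weights bounded by a polynomial in $n$, the reinsertion problem has a randomized $O(\log^6n)$-approximation on connected planar graphs and a randomized $O(\log^8n)$-approximation on all planar graphs.*

We will solve a problem for each block separately and then reconcile the solutions. We merge repeated pairs, so that all objects below have size polynomial in $n$.

### 6.1 Tools

We use three known results. All sampling takes polynomial time.

**(T1)** [17] Given a metric with polynomially many points and polynomially bounded integer distances, we can sample a rooted tree with the points as its leaves, all at the same depth $O(\log n)$. Edge lengths are equal within a level and fall by a factor of four per level. The tree distance $T$ satisfies $T\ge\operatorname{dist}$ and $\mathbb E\,T\le O(\log n)\operatorname{dist}$.

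Let $\lambda_Z$ be the length of the edge above a node $Z$. Two leaves below $Z$ have tree distance at most $\lambda_Z$. Two leaves below the parent of $Z$ have tree distance at most $3\lambda_Z$.

**(T2)** [23] Given probability distributions $p_x$ on the leaves of such a tree, we can jointly sample one leaf from the support of each. For all $x,y$, the expected tree distance of the two leaves is $O(\ell(p_x,p_y))$, where
$$\ell(p,p')=\sum_Z\lambda_Z\,|p(Z)-p'(Z)|$$
and $p(Z)$ is the mass below $Z$.

**(T3)** [27, 5, 1] In a connected multigraph with edge weights $d$, we can sample a spanning tree with the following property. If every edge sends its weight along the tree path between its ends, then the expected load of each edge $e$ is at most $\beta d_e$, where $\beta=O(\log n\log\log n)$.

From (T3) we get a variant of vertex sparsification [24]. The map below is chosen without knowing the metric.

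**Lemma 7** *Let $K$ be a nonempty set of terminals in a connected graph with edge weights $d$. We can sample a map $f$ from the vertices to $K$ that fixes $K$ and satisfies, for every pseudometric $\delta$,*

$$\mathbb E\sum_{xy:\,f(x)\ne f(y)}d_{xy}\big(\delta(x,f(x))+\delta(y,f(y))\big)\le\beta\sum_{xy}d_{xy}\,\delta(x,y).$$

*In particular, identifying each $x$ with $f(x)$ multiplies $\sum d_{xy}\delta(x,y)$ by at most $1+\beta$ in expectation.*

**Proof:** Contract $K$ to a root and apply (T3). Let $f(x)$ be the terminal at which the tree path from $x$ to the root arrives. If $f(x)\ne f(y)$, the tree path of $xy$ consists of these two paths. The triangle inequality and the load bound give the claim. ■

The next lemma makes independently chosen relative positions consistent. Let $X_1,\dots,X_q$ be metric spaces as in (T1), and let $H$ be a graph on $\{1,\dots,q\}$ with edge weights $d$. For each $j$, let $\varphi_j$ map the other indices to $X_j$. For another such map $\psi$, put

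$$C_j(\psi)=\sum_{jl\in H}d_{jl}\operatorname{dist}\big(\varphi_j(l),\psi(l)\big)+\sum_{il\in H,\ j\notin\{i,l\}}d_{il}\operatorname{dist}\big(\psi(i),\psi(l)\big).$$

**Lemma 8** *We can sample maps $\psi_j$ with $\mathbb E\,C_j(\psi_j)\le O(\log n)\,C_j(\varphi_j)$ such that, for all distinct $i,j,l$,*

$$\psi_j(i)=\psi_j(l)\qquad\text{or}\qquad\psi_l(i)=\psi_l(j).\tag{3}$$

**Proof:** Replace each $X_j$ by a tree $T_j$ from (T1). Perturb the weights infinitesimally so that $H$ is complete and different edge sets have different weights.

Fix $j$. Split it into one vertex for each edge $jl$, located at $\varphi_j(l)$. An edge $g$ of $T_j$ divides these vertices into two groups. Assign each other vertex of $H$ to a side of $g$ so that the resulting cut is minimum. By the perturbation, this assignment is unique.

Suppose that a side of $g$ is contained in a side of $g'$, and let $S,S'$ be the sets assigned to these sides. By submodularity of the cut function, $S\cap S'$ and $S\cup S'$ are also optimal for $g$ and $g'$. Hence $S\subseteq S'$. It follows that the sides assigned to a vertex $l$ intersect pairwise, so they have a unique common node $\psi_j(l)$.

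Measured in $T_j$, the cost $C_j$ is the sum of the cut values, each multiplied by the length of its edge $g$. So $\psi_j$ costs no more than $\varphi_j$ in $T_j$.

Suppose that (3) fails. Then one of the cuts for $j$ has a side $S$ that contains $i$ but not $l$. Likewise, one of the cuts for $l$ has a side $S'$ that contains $i$ but not $j$. View both as cuts in the graph in which $j$ and $l$ are split. The sets $S\setminus S'$ and $S'\setminus S$ are feasible for the same two problems, and their total cut value is at most that of $S$ and $S'$. Neither contains $i$, which contradicts uniqueness.

Finally, replace each inner node of $T_j$ by a fixed leaf below it. This preserves (3) and multiplies tree distances by at most three. ■

### 6.2 Ports in a biconnected graph

In the *port problem* we are given a biconnected planar graph, a set of *ports*, and weighted *links* between ports. Each port has a *home* vertex. We choose an embedding and put each port into a face at its home. The cost is the weighted sum, over all links, of the dual distance between the two faces.

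A port is *placed* if it must be put into a face of one prescribed node of the SPQR-tree. We also allow placed ports without a home.

**Lemma 9** *From an instance of the port problem we can sample one in which all ports are placed. The expected optimum grows by a factor of $O(\beta^2)$, and every solution of the new instance gives a solution of the old one that is no more expensive.*

**Proof:** Give each port a *range*, a subtree of $\mathcal T$ among whose nodes its face must be found. A port with home $c$ initially has range $\mathcal T_c$.

We will subdivide links by new ports. By the triangle inequality, solutions carry back without loss. The optimum does not change if a shortest dual path always visits admissible faces for the new ports in the right order.

*Step 1.* Subdivide each link with different homes $c,c'$ by two *anchors*, with homes $c$ and $c'$. If $\mathcal T_c$ and $\mathcal T_{c'}$ are disjoint, the ranges of the anchors are the two ends of the shortest path between these subtrees. Otherwise both ranges are $\mathcal T_c\cap\mathcal T_{c'}$. As in the proof of (1), the optimum is unchanged.

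*Step 2.* The original ports with home $c$ are now linked only to each other and to anchors with home $c$. Apply Lemma 7 to these links, with the anchors as terminals, and identify each original port $x$ with $f(x)$. A component without an anchor can be put into one face at no cost and is removed. The expected optimum grows by a factor of at most $1+\beta$.

*Step 3.* Each remaining range $\Sigma$ with more than one node has the form $\mathcal T_c\cap\mathcal T_{c'}$. All its edges have the poles $c,c'$, so it shares at most one node with any other range. Subdivide each link from $\Sigma$ to a different range by a port without a home, placed at the node of $\Sigma$ nearest to that range. By Lemma 1(b), the optimum is unchanged.

*Step 4.* The anchors with range $\Sigma$ are now linked only to each other and to ports placed in $\Sigma$. Apply Lemma 7 with these placed ports as terminals, and place each anchor $x$ at the node of $f(x)$. A component without a terminal is put into one side of an edge of $\Sigma$, at no cost.

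To analyze Step 4, fix an optimal solution and let $\delta$ be its distance between ports. For each node $\mu$ we define a random map $r_\mu$ from all faces to the faces of $\mu$. It fixes the faces of $\mu$. Any other face $g$ lies behind a virtual edge of $\mu$, with sides $L$ and $R$ at distances $a$ and $b$ from $g$. Using one uniform $\theta\in[0,1]$, we send $g$ to $R$ if $\theta<a/(a+b)$, and to $L$ otherwise. We claim that

$$\mathbb E\operatorname{dist}\big(r_\mu(g),r_\mu(g')\big)\le3\operatorname{dist}(g,g').$$

If $g$ and $g'$ lie behind the same edge, their images differ with probability

$$\frac{|ab'-a'b|}{(a+b)(a'+b')}\le\frac{\operatorname{dist}(g,g')}{a'+b'}\le\frac{\operatorname{dist}(g,g')}{\operatorname{dist}(L,R)}.$$

Otherwise every path from $g$ to $g'$ visits a face of $\mu$. The face $g$ moves by $2ab/(a+b)\le2\min(a,b)$ in expectation, which is twice its distance from the faces of $\mu$. The same holds for $g'$, and the claim follows.

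Now move each anchor $x$ by the map $r_\mu$ of its new node. If it moves at all, it goes to a side of an edge of $\Sigma$, which is a face at its home. A link with $f(x)=f(y)$ gets expected length at most $3\delta(x,y)$. Since $r_\mu$ fixes the face of $f(x)$, any other link gets expected length at most

$$\delta(x,y)+4\delta(x,f(x))+4\delta(y,f(y)).$$

By Lemma 7, Step 4 loses a factor of $O(\beta)$. ■

**Lemma 10** *If all ports are placed, the port problem has a randomized $O(\log^{5/2}n)$-approximation.*

**Proof:** By Lemma 1, the length of a link is a minimum over side variables of a sum of local costs, as in (1). At a node $\mu$, each local cost is the distance between two *points*. A point is either a port placed at $\mu$ or the side of an edge selected by a side variable. We call these pairs of points *local links*. We again construct a function $\Phi$.

At a P-node, all faces are admissible for every port. We give each port an arbitrary set $U\subseteq A$, described by $|A|$ new variables, and use the term (2). In the rounding, the port goes to the face at $\operatorname{pos}_A(U)$. The proofs of Lemmas 2 and 4 apply, because Lemma 3(b) holds for all sets.

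At a rigid node, each point has a *list* of possible faces. For a port these are its admissible faces, and for a side point they are the two sides of its edge. Apply (T1) to the faces of the skeleton.

For each node $Z$ of the resulting tree, we solve a linear program. It gives each point whose list has a face below $Z$ a distribution on those faces. It minimizes the weighted sum of $\ell(p_x,p_y)$ over the local links between such points. Let $\ell_Z(xy)$ be the resulting length of such a link, and put $\ell_Z(xy)=0$ for the other links. Rounding by (T2) gives each of these points a *default face* below $Z$.

For each point $x$ and each $Z$ we define a literal $Y_{x,Z}$, and say that $x$ *claims* $Z$ if $Y_{x,Z}=z$.

- A side point claims $Z$ exactly when the selected side lies below $Z$. This is expressed by one of the literals $\pm z,\pm\sigma$.
- A port always claims the root, and never claims a node with no face of its list below it. Its other literals are new variables.

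A local link $xy$ contributes its weight times

$$\sum_{Z\ne\text{root}}\lambda_Z\,[Y_{x,Z}\ne Y_{y,Z}]+\sum_Z\ell_Z(xy)\,[Y_{x,Z}=z].\tag{4}$$

This is a nonnegative constant plus penalties of equations.

*From an assignment to faces.* Each point starts at the root and repeatedly descends to the first child that it claims. When it stops, it takes its default face below the current node. A side point arrives at its selected side.

If $x$ and $y$ stop at the same node $Z$, their expected distance is $O(\ell_Z(xy))$, and $x$ claims $Z$. Otherwise they disagree about some child $Z'$ of their last common node, and their distance is at most $3\lambda_{Z'}$. In both cases, the expected distance is at most a constant times (4).

*From faces to an assignment.* Given a solution with faces $\varphi(x)$, let each point claim the nodes on the path from the root to its face. The first sum in (4) is then $T(\varphi(x),\varphi(y))$.

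Fix $Z$, and let $S$ be the set of points that claim it. In the linear program for $Z$, replace the distribution of each $x\in S$ by the unit mass at $\varphi(x)$. A link inside $S$ gets length $T(\varphi(x),\varphi(y))$. A link with exactly one end in $S$ gets length at most $\lambda_Z\le T(\varphi(x),\varphi(y))$. No other link changes. By optimality,

$$\sum_{xy\text{ meeting }S}d_{xy}\,\ell_Z(xy)\le\sum_{xy\text{ meeting }S}d_{xy}\,T(\varphi(x),\varphi(y)).$$

Each link occurs here for $O(\log n)$ nodes $Z$. Together with (T1), this shows that the expected minimum of $\Phi$ is $O(\log^2n)$ times the optimum. The algorithm of [2] contributes the remaining factor $O(\sqrt{\log n})$. ■

### 6.3 Proof of Theorem 2

Attach a new leaf to each end of each pair, and move the pair to these leaves. The optimum does not change, since the leaves can be put into the faces where a shortest route starts and ends. Deleting them again does not increase the cost. Each end of a pair now lies in a single face.

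The blocks of the dual are the duals of the blocks of $G$. Hence the distance between two faces of $G$ is the sum, over all blocks $B$, of the distance in the dual of $B$ between the faces of $B$ that contain them.

**Connected graphs.** For each block $B$ we define a port problem. Every other block that shares a vertex $c$ with $B$ is a port with home $c$. Consider a pair whose path in the block tree is $B_0,\dots,B_r$. It creates the following links, each weighted by its demand:

- in $B_j$, for $0<j<r$, a link between $B_{j-1}$ and $B_{j+1}$;
- in each further block through the common vertex of $B_j$ and $B_{j+1}$, a link between $B_j$ and $B_{j+1}$.

Every remaining block has both ends of the pair in one face. So the cost of an embedding is the total cost of the solutions that it induces in the port problems, and their optima sum to at most $\mathrm{opt}$. The problem for a bridge is trivial. We solve the others by Lemmas 9 and 10 and keep the resulting embeddings of the blocks.

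At a cut vertex $c$, number the blocks $1,\dots,q$. Let $X_j$ be the set of faces of block $j$ at $c$, and let $\varphi_j$ give the computed faces of its ports. Let $H$ have an edge $jl$, weighted by the demand, for each pair that passes from block $j$ to block $l$. Apply Lemma 8.

The maps $\psi_j$ can be realized by a rotation at $c$ in which no two blocks interleave. We show this by induction on the number of blocks that are not bridges. If there is none, any rotation will do. Otherwise take such a block $j$. For each face $g\in X_j$, realize the blocks in $\psi_j^{-1}(g)$ together with a single edge that stands for block $j$. Open the rotation at that edge and insert it into the angle of $g$. A block in $\psi_j^{-1}(g)$ now has all blocks outside this class in the same face as block $j$, which is correct by (3).

Doing this at every cut vertex gives an embedding of $G$. The new cost of the links with both homes at $c$ is the second sum in $C_j(\psi_j)$. The growth of the links with different homes is bounded by the first sums. Since $C_j(\varphi_j)$ is the old cost of the links with both homes at $c$, we lose a factor of $O(\log n)$. The ratio is

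$$O(\beta^2\log^{7/2}n)=O(\log^6n).$$

**Arbitrary graphs.** The cost is also a sum over the components. In the summand of one component, each other component acts as a port that may lie in any face. Each pair gives a link between its two ends, where an end in another component is represented by the port of that component.

Use Lemma 7 to identify these ports with the new leaves of the component. Groups of ports that are linked to no leaf are put into one face at no cost. This gives a reinsertion instance on a connected graph and loses a factor of $1+\beta$. We solve it as above, and so obtain a face $\varphi_j(l)$ of component $j$ for every other component $l$.

Now apply Lemma 8 once more. Here $X_j$ consists of all faces of component $j$, and $H$ has an edge for each pair with ends in different components. The same induction realizes the maps $\psi_j$: a point stands for component $j$, and we remove a small disk around it and paste the rest into the face $g$. The cost grows by at most $\sum_jC_j(\psi_j)$, so we lose another factor of $O(\log n)$. The ratio is $O(\beta^3\log^{9/2}n)=O(\log^8n)$. ■

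We have not tried to optimize these exponents. It remains open whether the constant-factor equivalence with Min UnCut extends to all planar graphs, and whether the term $\binom k2$ in Corollary 2 can be replaced by a polylogarithmic factor.
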